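# Optimal Variance Reduction for Non-Convex Federated Optimization Under Every I.I.D. Participation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of communication rounds needed to find an $\varepsilon$-stationary point of an average of $N$ heterogeneous $\beta$-smooth costs is determined up to absolute constants, for networks in which a random set of nodes reaches a hub in each round. The sets are independent across rounds and follow a known but otherwise arbitrary law, so nodes may be rare and correlated in any way. Local computation and the dimension are unrestricted. If the initial gap is at most $\Delta$ and $\beta\Delta/\varepsilon^2\ge5$, the complexity is $\Theta(\tau+H\beta\Delta/\varepsilon^2)$. Here $\tau$ is the expected time to hear every node once, and $H=\sup_a(a+1)e(a)$, where $e(a)$ is the minimax error of linearly estimating an average of bounded vectors from $a$ rounds. The optimal algorithm evaluates control variates at forecasts of future iterates and sends at most $N$ vectors per report. A variant with one vector per report loses a factor $O(\log^{3/2}N)$. The lower bound covers randomized algorithms with arbitrarily many local steps.

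## 1. Introduction

When nodes hold heterogeneous data and communicate irregularly, the gradients available at a given moment do not represent the global cost. Stochastic Variance Reduction (SVR) corrects them with control variates, as in SCAFFOLD (Karimireddy et al., 2020). Niwa et al. (2021) observed that it is unclear how these variates should be implemented in an asynchronous network, and derived one implementation from a primal-dual method. Their analysis assumes that every edge is used once per round. It leaves open which implementation is best when connections are less regular, and how the best rate depends on the pattern of connections.

Write $\Lambda=\beta\Delta/\varepsilon^2$. For $b$ uniformly sampled nodes and exact gradients, the SCAFFOLD bound has leading term $(N/b)^{2/3}\Lambda$. Recursive estimators improve this to $(1+\sqrt N/b)\Lambda$ (Nguyen et al., 2017; Fang et al., 2018; Li et al., 2021). Upper bounds for general sampling laws were given by Horváth & Richtárik (2019) and Tyurin et al. (2023). Other analyses allow dependence over time, with bounds involving inactivity periods (Gu et al., 2021) or gradient dissimilarity (Wang & Ji, 2022).

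The classical $\sqrt N\Lambda$ lower bounds assume only average smoothness and let the algorithm select the nodes (Fang et al., 2018; Zhou & Gu, 2019). Patel et al. (2022) treat full and uniform partial participation. Optimal or nearly optimal complexities are also known for networks with prescribed delays or bandwidths (Tyurin & Richtárik, 2024; Tyurin, 2026). To our knowledge, matching bounds for a general participation law were not known.

In this paper, we obtain such bounds for non-convex costs, when a hub meets an i.i.d. sequence of node sets with known law. Apart from the time to hear everyone once, the law matters only through the speed at which it lets the hub estimate a fixed average (Sec. 4). We construct control variates that convert this speed into an optimization rate with no logarithmic loss (Sec. 5), and prove a matching lower bound in high dimension (Sec. 6). Sec. 7 gives closed forms. It also shows that laws with identical single and pair inclusion probabilities can differ in complexity by a factor of order $\sqrt N$.

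## 2. Preliminary steps

### 2.1. Network settings and symbols

There are $N\ge2$ nodes and a hub. Node $i$ holds a differentiable cost $f_i$ on a Euclidean space, and $f=\frac1N\sum_if_i$. No similarity between the $f_i$ is assumed. A bar denotes an average over nodes.

The *active sets* $B_1,B_2,\ldots\subseteq\{1,\dots,N\}$ are i.i.d. with a known law $\mathcal D$. They may be empty. We assume $p_i=\Pr(i\in B_1)>0$ for all $i$, and put
$$U_a=B_1\cup\dots\cup B_a,\qquad T_{\rm cov}=\min\{a:|U_a|=N\},\qquad \tau=\mathbb E\,T_{\rm cov},$$
with $U_0=\emptyset$.

In round $r$, the hub learns $B_r$ and sends arbitrary messages to its members. Each member $i$ then queries $(f_i,\nabla f_i)$ at adaptively chosen points and sends an arbitrary report. After $R$ rounds, the hub outputs a point. Algorithms may be randomized. The total number of queries is bounded by an arbitrary finite $Q$ that does not depend on the dimension. Allowing inactive nodes to compute changes nothing, since they can postpone that work.

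The hub can be a designated node of a multi-hop network with random failures, with $B_r$ the set of nodes that have a live route to it. Our lower bound then concerns protocols in which all exchanges pass through that node.

### 2.2. Definitions

(D1) **$\beta$-smoothness**: every $\nabla f_i$ is $\beta$-Lipschitz.

(D2) **Initial gap**: $f(0)-\inf f\le\Delta$.

(D3) **Round complexity**: $R^*$ is the least $R$ for which some $R$-round algorithm outputs $x$ with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $2/3$, on every instance satisfying (D1) and (D2), in every dimension.

## 3. SVR under random participation

A standard recursive estimator is
$$g_t=g_{t-1}+\sum_{i\in B_t}\frac{\nabla f_i(x_t)-\nabla f_i(x_{t-1})}{Np_i},$$
with occasional exact restarts. Two problems arise when one seeks the optimal rate.

(P1) **Fixed weights.** The variance of each increment depends only on single and pair inclusion probabilities. These do not determine $R^*$ (Proposition 2), so we let the weights depend on the whole set of nodes heard.

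(P2) **Accumulation over scales.** Old increments can be re-estimated from longer windows, as in nested SVR (Zhou et al., 2018). However, every dyadic window length then adds a term of the same order to the error bound, which costs a logarithmic factor.

## 4. Averaging formalism

### 4.1. Problem definition

An *$a$-round rule* assigns to each possible value $U$ of $U_a$ a vector $w(U)\in\mathbb R^N$ supported on $U$. Define
$$e(a)^2=\inf_w\ \sup_{\|h_i\|\le1}\ \mathbb E\Big\|\sum_iw_i(U_a)h_i-\bar h\Big\|^2,\qquad H=\sup_{a\ge0}\,(a+1)\,e(a),\tag{1}$$
where the $h_i$ are deterministic vectors of any dimension. This is the vector form of the worst-case expected error of Chen et al. (2020), who approximate it by semidefinite programming. Since $e(0)=1$ and $e(a)^2\le\Pr(T_{\rm cov}>a)$, we have $1\le H<\infty$.

The expectation in (1) is convex in $w$ and linear in the Gram matrix of $h$, which ranges over a compact convex set. The minimax theorem gives
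$$e(a)^2=\max_{h_i\in\mathbb R^N,\ \|h_i\|\le1}\mathbb E\,D_h(U_a)^2,\qquad D_h(U)=\operatorname{dist}\big(\bar h,\operatorname{span}\{h_i:i\in U\}\big).\tag{2}$$
Taking $h$ to be the indicator of a set $S$, or an orthonormal family, yields
$$e(a)^2\ge\frac{|S|^2}{N^2}\Pr(U_a\cap S=\emptyset),\qquad e(a)^2\ge\frac1{N^2}\sum_i(1-p_i)^a.\tag{3}$$
The second bound implies $\Pr(T_{\rm cov}>a)\le\min\{1,N^2H^2/(a+1)^2\}$. Summing over $a\ge0$ gives
$$\tau\le2NH.\tag{4}$$

### 4.2. Removing the bias

A minimax rule can be biased, and biases would add up across scales. They can be removed at constant cost.

**Lemma 1.** *For every $a\ge1$ there is an $a$-round rule $w^{(a)}$ with $\mathbb Ew_i^{(a)}=1/N$ for all $i$ and*
$$\mathbb E\Big\|\sum_iw^{(a)}_ih_i-\bar h\Big\|^2\le\Big(\frac{11H}a\Big)^2\max_i\|h_i\|^2\quad\text{for all }h.$$

*Proof.* Let $\eta=H/a>e(a)$, and choose a rule $w^0$ whose worst-case root mean square error is at most $\eta$. Put $\zeta=\mathbf 1/N-w^0(U_a)$. On $\mathbb R^N$ define the norm
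$$\|g\|_*^2=\mathbb E\max_{i\in U_a}g_i^2,$$
where an empty maximum is zero. We claim that
$$\langle\mathbb E\zeta,g\rangle\le10\eta\|g\|_*.\tag{5}$$

Suppose $\|g\|_*=1$. The part of $g$ on $\{i:|g_i|\le2\}$ contributes at most $2\eta$. For $j\ge1$, let $g^j$ be the part of $g$ on $S_j=\{i:2^j<|g_i|\le2^{j+1}\}$, and let $q_j=\Pr(U_a\cap S_j\ne\emptyset)$. We omit empty $S_j$. Then $0<q_j\le1/4$ and $\sum_j4^jq_j\le4/3$.

If $U_a$ misses $S_j$, then $\zeta_i=1/N$ on $S_j$. Splitting on this event gives
$$\langle\mathbb E\zeta,g^j\rangle\le\sqrt{q_j\,\mathbb E\langle\zeta,g^j\rangle^2}+2^{j+1}|S_j|/N.\tag{6}$$

Apply the guarantee of $w^0$ to $h_i=2^{-j-1}g_io_j$ for $i\in S_j$, and $h_i=0$ elsewhere, with $o_j$ orthonormal. It gives $\sum_j4^{-j-1}\mathbb E\langle\zeta,g^j\rangle^2\le\eta^2$. By Cauchy–Schwarz, the first terms in (6) sum to at most $4\eta/\sqrt3$.

For the second terms, let $n=\lfloor1/(2q_j)\rfloor\ge1/(3q_j)$. The set $U_{na}$ misses $S_j$ with probability $(1-q_j)^n\ge1/2$. By (3),
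$$|S_j|/N\le\sqrt2\,e(na)\le\sqrt2\,\eta/n\le3\sqrt2\,\eta q_j.$$
Since $2^{j+1}\le4^j$, the second terms sum to at most $4\sqrt2\,\eta$. As $2+4/\sqrt3+4\sqrt2<10$, (5) follows.

Now consider the finite-dimensional space of maps $U\mapsto g(U)\in\mathbb R^U$, with norm $(\mathbb E\|g(U_a)\|_\infty^2)^{1/2}$. Restriction of coordinates embeds $(\mathbb R^N,\|\cdot\|_*)$ isometrically in it. Under the pairing $\mathbb E\langle c(U_a),g(U_a)\rangle$, its dual norm is $(\mathbb E\|c(U_a)\|_1^2)^{1/2}$.

By (5) and the Hahn–Banach theorem, there is a rule $c$ with $\mathbb Ec=\mathbb E\zeta$ and $\mathbb E\|c\|_1^2\le100\eta^2$. The rule $w^0+c$ is unbiased, and its error is at most $11\eta$ by the triangle inequality. ∎

## 5. Proposed algorithms

Both algorithms are built from *jobs*. A job for two points $x,x'$ stays open for $a$ consecutive rounds. Every node active in that window reports $\nabla f_i(x)-\nabla f_i(x')$, and the hub combines the reports with $w^{(a)}$. Several jobs may be open at once.

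Suppose the points are known when the job opens. Conditionally on the past, its result is then unbiased for $\nabla f(x)-\nabla f(x')$, with mean square error at most
$$(11H/a)^2\beta^2\|x-x'\|^2.\tag{7}$$
This solves (P1).

### 5.1. Control variates at forecast points

To solve (P2), we replace the snapshot $x_{t-n}$ by the forecast $2x_{t-n}-x_{t-2n}$, which is available equally early. A trajectory can move far at every scale, but it cannot bend much at every scale. The next lemma is a discrete form of a classical square-function estimate (cf. Dorronsoro, 1985).

**Lemma 2.** *If $(x_t)_{t\in\mathbb Z}$ has finitely many nonzero increments, then*
$$\sum_{n=1,2,4,\dots}\frac1{n^2}\sum_t\|x_t-2x_{t-n}+x_{t-2n}\|^2\le4\sum_t\|x_{t+1}-x_t\|^2.$$

*Proof.* Let $E_n=n^{-2}\sum_t\|x_t-x_{t-n}\|^2$. Apply the parallelogram law to $x_t-x_{t-n}$ and $x_{t-n}-x_{t-2n}$. The term of index $n$ equals $4(E_n-E_{2n})$, so the sum is at most $4E_1$. ∎

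### 5.2. Update rules

Define lags $n_0=0$ and $n_v=2^{v-1}$, and window lengths $\ell_0=1$ and $\ell_v=n_v-n_{v-1}$, for $v\ge1$. With $x_s=x_0$ for $s<0$, put
$$\hat x_{v,t}=2x_{t-n_v}-x_{t-2n_v}.$$
Thus $\hat x_{0,t}=x_t$, and $\hat x_{v,t}=x_0$ when $n_v\ge t$.

**Algorithm 1** Forecast SVR

Set $A=\lceil100H\rceil$ and $M=\lceil\tau/A\rceil$. Starting from $0$, run $P=\lceil24\Lambda/M\rceil$ epochs of the following form.

1. Call the current point $x_0$. Wait until every node has reported $\nabla f_i(x_0)$.
2. Run iterations $t=0,\dots,M-1$, each lasting $A$ rounds. For every pair $(v,t)$ with $n_v<t$, job $(v,t)$ has the points $\hat x_{v,t},\hat x_{v+1,t}$. It opens at the start of iteration $t-n_v$ and lasts $\ell_v$ iterations.
3. At the end of iteration $t$, set
$$g_t=\nabla f(x_0)+\sum_{v:\,n_v<t}\big(\text{result of job }(v,t)\big),\qquad x_{t+1}=x_t-\frac{g_t}{2\beta}.$$

Each later epoch starts from the preceding $x_M$. Output a uniformly chosen one of the $PM$ points $x_t$ with $t<M$.

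Both points of a job are known when it opens. For fixed $t$, the jobs occupy the disjoint sets of iterations $\{t\},\{t-1\},\{t-2\},\{t-4,t-3\},\dots$. At most $\sum_{v:n_v<M}\ell_v\le M$ jobs are open at once, and $M\le N$ by (4).

The second algorithm uses a binary-tree recursion, as in Asi et al. (2021), and keeps only one job open.

**Algorithm 2** One-vector SVR

Set $J=1+\lfloor\log_2N\rfloor$, $A=\lceil8H\sqrt J\rceil$ and $M=\min\{N,\lceil24\Lambda\rceil\}$. Use $P=\lceil24\Lambda/M\rceil$ epochs, with the step size and output of Alg. 1. Each epoch first collects $g_0=\nabla f(x_0)$.

For $1\le t<M$, let $n$ be the largest power of two dividing $t$. Run one job for $x_t,x_{t-n}$ during the next $nA$ rounds. Let $g_t$ be its result plus $g_{t-n}$.

## 6. Complexity analysis

**Proof sketch**: For the upper bound, Lemmas 1 and 2 charge all estimation errors to the squared step lengths. For the lower bound, we chain together copies of a hard averaging problem. Each copy stays invisible until the preceding average has been located. Complete proofs follow the statement.

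**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. In the model of Sec. 2, for every $N\ge2$, every law $\mathcal D$ with all $p_i>0$, and all $\beta,\Delta,\varepsilon>0$ with $\Lambda=\beta\Delta/\varepsilon^2\ge5$,*
$$c\,(\tau+H\Lambda)\le R^*\le C\,(\tau+H\Lambda).$$
*Alg. 1 attains the upper bound with at most $N$ vectors per report. Alg. 2 uses one vector per report and $O(\tau+H\Lambda\log^{3/2}N)$ rounds. The lower bound holds even if all active sets are announced in advance.*

By (4), $R^*=\Theta(H\Lambda)$ whenever also $\Lambda\ge N$.

### 6.1. Upper bound

Fix an epoch and put $X=\mathbb E\sum_{t=0}^{M-1}\|x_{t+1}-x_t\|^2$. The waiting phase ends at a stopping time, so the later active sets are again i.i.d. We show that both algorithms satisfy
$$\sum_{t=0}^{M-1}\mathbb E\|g_t-\nabla f(x_t)\|^2\le2\beta^2X.\tag{8}$$

**Algorithm 1.** The quantities estimated by the jobs $(v,t)$ sum to $\nabla f(x_t)-\nabla f(x_0)$. Job $(v+1,t)$ closes before job $(v,t)$ opens, so their errors form a martingale difference sequence. By (7),
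$$\mathbb E\|g_t-\nabla f(x_t)\|^2\le\Big(\frac{11H\beta}A\Big)^2\sum_v\frac{\mathbb E\|\hat x_{v,t}-\hat x_{v+1,t}\|^2}{\ell_v^2}.$$
We have $\hat x_{0,t}=x_t$. For $v\ge1$, we also have $\ell_v\ge n_v/2$ and $\ell_{v-1}\ge n_v/4$. Inserting $x_t$ between the two forecasts bounds the last sum by
$$40\sum_{v\ge1}n_v^{-2}\,\mathbb E\|x_t-\hat x_{v,t}\|^2.$$
Extend the trajectory constantly after time $M$ and apply Lemma 2 to each realization. The left side of (8) is at most $160\cdot121\,(H/A)^2\beta^2X\le2\beta^2X$.

**Algorithm 2.** The jobs are consecutive, so their errors are orthogonal. The job at time $t$, with lag $n$, enters only $g_t,\dots,g_{t+n-1}$. By (7) and Cauchy–Schwarz, it contributes at most
$$121\,(H/A)^2\beta^2\sum_{s=t-n}^{t-1}\mathbb E\|x_{s+1}-x_s\|^2$$
to (8). For fixed $n$ these intervals are disjoint, and there are at most $J$ values of $n$. The total is at most $\frac{121}{64}\beta^2X$.

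**Descent.** Smoothness and the update rule give
$$f(x_{t+1})\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{4\beta}-\frac\beta2\|x_{t+1}-x_t\|^2+\frac{\|g_t-\nabla f(x_t)\|^2}{4\beta}.$$
Sum over all iterations and epochs and use (8). The output satisfies
$$\mathbb E\|\nabla f(x)\|^2\le\frac{4\beta\Delta}{PM}\le\frac{\varepsilon^2}6.$$

The expected duration of Alg. 1 is $P(\tau+MA)\le2A(24\Lambda+M)=O(\tau+H\Lambda)$.

The expected duration of Alg. 2 is at most $P(\tau+JMA)$, where $PM\le49\Lambda$. If $P>1$, then $M=N$, and (4) gives $(P-1)\tau\le48H\Lambda$. The duration is therefore $O(\tau+H\Lambda J^{3/2})$.

Stop either algorithm after six times its expected duration. Two applications of Markov's inequality bound the failure probability by $1/6+1/6$. ∎

### 6.2. Lower bound

Fix an $R$-round algorithm that meets (D3). Chains of hidden coordinates and random rotations are standard tools (Woodworth & Srebro, 2016; Carmon et al., 2020; Arjevani et al., 2023). Here each link is a whole block of coordinates carrying a family from (2).

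**Step 1: every node must be heard.** In dimension one, let
$$f_i(x)=\tfrac\beta2x^2-\big(\xi+s(Z_i-\bar Z)\big)x,$$
where $\xi$ is uniform on $\{-3\varepsilon,0,3\varepsilon\}$ and the $Z_i$ are independent standard Gaussians. The gap is at most $9\varepsilon^2/(2\beta)\le\Delta$, and an $\varepsilon$-stationary point identifies $\xi$.

For a proper subset $U$ of the nodes, $(Z_i-\bar Z)_{i\in U}$ is a nondegenerate Gaussian vector. As $s\to\infty$, the laws of the coefficients on $U$ under the three values of $\xi$ merge in total variation. The limiting success probability is thus at most $\rho+(1-\rho)/3$, where $\rho=\Pr(T_{\rm cov}\le R)$. Hence
$$\Pr(T_{\rm cov}\le R)\ge1/2.\tag{9}$$
Considering independent blocks of $R$ rounds gives $\tau\le2R$.

**Step 2: reduction to one accuracy level.** For $h$ as in (2) and $\theta\in(0,1]$, define
$$m(h,\theta)=\min\{a\ge1:\Pr(D_h(U_a)>\theta)\le1/2\},\qquad\Gamma=\sup_{h,\theta}\theta\,m(h,\theta).$$
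By (9), $m(h,\theta)\le R$, so $1\le\Gamma<\infty$. Since $D_h$ decreases under inclusion, independent blocks give
$$\Pr(D_h(U_a)>\theta)\le2^{-\lfloor a/m(h,\theta)\rfloor}\le2\cdot2^{-a\theta/\Gamma}.$$
Also $D_h\le1$. Integrating against $2\theta\,d\theta$ and using (2) yields $e(a)\le2\Gamma/(a\ln2)$ for $a\ge1$. Thus $H\le6\Gamma$.

It remains to fix $h$, $\theta$ and $m=m(h,\theta)$, and to prove $R\ge c'\theta m\Lambda$ for an absolute $c'>0$.

**Step 3: a hidden average.** Let $s_1,\dots,s_N$ be unit vectors in $\mathbb R^2$ with zero sum. Put
$$u_i=\big(1,\ (h_i-\bar h)/\theta,\ s_i\big)\in\mathbb R^{N+3}.$$
Then $\bar u=(1,0,0)$ and $\|u_i\|\le3/\theta$. Moreover,
$$\operatorname{dist}\big(\bar u,\operatorname{span}\{u_i:i\in V\}\big)>1/2\quad\text{if }|V|\le1\text{ or }D_h(V)>\theta.\tag{10}$$
Indeed, for $V=\{i\}$ the squared distance is $1-\|u_i\|^{-2}\ge1/2$. For general $V$, suppose $\|\sum_{i\in V}w_iu_i-\bar u\|\le1/2$. Then $\sum_iw_i\ge1/2$ and $\|\sum_iw_i(h_i-\bar h)\|\le\theta/2$. Dividing by $\sum_iw_i$ gives $D_h(V)\le\theta$.

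**Step 4: the costs.** Embed the $u_i$ in $\mathbb R^d$, with $d$ large. Let $O_1,\dots,O_L$ be independent Haar orthogonal matrices, and put $z_k=O_k\bar u$.

Fix a smooth nonincreasing function $\gamma$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. Define the *gates* $G_k(y)=\gamma(\|y-z_k\|)$, and let $G_0\equiv1$.

Fix also a smooth $\psi$ with $0\le\psi'\le1$, such that $\psi(t)=t$ on $[0,2]$ and $\psi$ is constant on $[3,\infty)$. Let $\Pi(y)=\psi(\|y\|)\,y/\|y\|$. Then $\Pi(y)=y$ for $\|y\|\le2$, and $\|\Pi\|\le3$ and $\|\mathrm D\Pi\|\le1$ everywhere.

For $y=(y_1,\dots,y_L)\in(\mathbb R^d)^L$, define
$$F_i(y)=\sum_{k=1}^L\Big[\tfrac12\|y_k\|^2-G_{k-1}(y_{k-1})\big(3+\langle O_ku_i,\Pi(y_k)\rangle\big)\Big].\tag{11}$$

The first two derivatives of $G_k$ and $\Pi$ have operator norms bounded independently of $d$. Each block occurs in at most two summands. Hence every $F_i$ is $(C_1/\theta)$-smooth for an absolute constant $C_1$.

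The average $F$ is given by (11) with $z_k$ in place of $O_ku_i$. Its factors $3+\langle z_k,\Pi(y_k)\rangle$ lie in $[0,6]$, so $F(0)-\inf F\le6L$. We claim that
$$\|y_L-z_L\|>1/8\quad\Longrightarrow\quad\|\nabla F(y)\|>1/8.\tag{12}$$
Let $k$ be the first index with $\|y_k-z_k\|>1/8$, so that $G_{k-1}(y_{k-1})=1$.

- If $\|y_k\|\le2$, then $\nabla_{y_k}F=(1+\nu)(y_k-z_k)$ with $\nu\ge0$, because $-\nabla G_k(y_k)$ is a nonnegative multiple of $y_k-z_k$.
- If $\|y_k\|>2$, then $\nabla G_k(y_k)=0$ and $\|\nabla_{y_k}F\|\ge\|y_k\|-1>1$.

This proves (12). Now set
$$\lambda=\frac{8C_1\varepsilon}{\beta\theta},\qquad f_i(x)=8\varepsilon\lambda F_i(x/\lambda),\qquad L=2\Big\lfloor\frac{\theta\Lambda}{768C_1}\Big\rfloor.$$
These costs satisfy (D1) and (D2). By (12), a successful output must satisfy $\|y_L-z_L\|\le1/8$, where $y=x/\lambda$.

If $L<32$, then $\theta\Lambda$ is bounded by an absolute constant, and $R\ge m$ already proves the claim. We therefore assume $L\ge32$.

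**Step 5: the gates open slowly.** Define stopping times $r_0=1$ and
$$r_k=\min\{r>r_{k-1}:D_h(B_{r_{k-1}}\cup\dots\cup B_r)\le\theta\}.$$
Since $r_{k+1}>r_k$, the union $V$ of the active sets in rounds $r_k+1,\dots,r_{k+2}$ satisfies $D_h(V)\le\theta$. The active sets after $r_k$ are independent of the past. By the definition of $m$, we have $r_{k+2}-r_k\ge m$ with conditional probability at least $1/2$.

The number of even $k<L$ with this property stochastically dominates a $\mathrm{Binomial}(L/2,1/2)$ variable. Hoeffding's inequality gives
$$\Pr(r_L\le1+mL/8)\le\exp(-L/16)\le\exp(-2).\tag{13}$$

Suppose $R\le mL/8$. Condition on the algorithm's random seed and on an entire sequence of active sets with $r_L>R+1$. Regard the output as a query by the hub in round $R+1$.

Consider a *modified run*. In a round $r$ with $r_{k-1}\le r<r_k$, its oracles answer as if $G_l\equiv0$ for all $l\ge k$. In this run, a query of node $j$ in round $r$ is a function of
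$$O_1,\dots,O_{k-1}\quad\text{and}\quad(O_ku_i)_{i\in V},\qquad V=B_{r_{k-1}}\cup\dots\cup B_{r-1}\cup\{j\}.$$
For the hub's output, omit $j$. If $r=r_{k-1}$, then $|V|\le1$. Otherwise $D_h(V)>\theta$, by the minimality of $r_k$. Thus (10) applies.

Condition on these data and take $l\ge k$. The target $z_l$ is a known vector plus an orthogonal component. That component is uniform on a sphere of radius greater than $1/2$ in a known subspace of dimension at least $d-N$.

For a fixed $y_l$, the event $\|y_l-z_l\|\le1/4$ forces the component to make an angle of at most $30^\circ$ with the projection of $y_l$ onto that subspace. The squared cosine has mean at most $1/(d-N)$. By Markov's inequality, the event has probability at most $4/(3(d-N))$.

Take a union bound over rounds, nodes, query numbers and $l$. The number of events does not depend on $d$. For large $d$, none occurs with probability at least $9/10$.

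In that case every suppressed gate vanishes near the corresponding query. By induction, the true run equals the modified run. Its output has $\|y_L-z_L\|>1/4$ and so fails.

Together with (13), the success probability is at most $\exp(-2)+1/10<2/3$, on average over the rotations and hence for some fixed rotations. This contradiction gives $R>mL/8\ge c'\theta m\Lambda$. Steps 1 and 2 complete the proof. ∎

## 7. Examples

Order the nodes so that $p_1\le\dots\le p_N$, and put
$$W=\max_k\frac{\sqrt k}{Np_k}.$$

**Proposition 1.**

*(a) Every law satisfies $H\ge\max\{1,W/3\}$.*

*(b) If $\Pr(i,j\in B_1)\le p_ip_j$ for all $i\ne j$, then $H\le\max\{1,6W\}$.*

*(c) If $\mathcal D$ is invariant under permutations of the nodes, then*
$$\tfrac12Y_a\le e(a)^2\le4Y_a,\qquad Y_a=\mathbb E\,\frac{N-|U_a|}{N(|U_a|+1)}.$$

*Proof.* (a) Take $a+1=\lceil1/(2p_k)\rceil$ in the second bound of (3). Then $e(a)^2\ge k/(2N^2)$, so $H\ge\sqrt k/(2\sqrt2Np_k)$.

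(b) For $a\ge1$, use the unbiased weights $w_i=\mathbf 1\{i\in U_a\}/(N\Pr(i\in U_a))$. The probability that $U_a$ contains neither $i$ nor $j$ is at most $(1-p_i)^a(1-p_j)^a$. Hence the covariance matrix $\Sigma$ of $w$ has nonpositive off-diagonal entries, and
$$e(a)^2\le\sum_{i,j}|\Sigma_{ij}|=2\operatorname{tr}\Sigma-\mathbf 1^{\mathsf T}\Sigma\mathbf 1\le2\operatorname{tr}\Sigma.$$
Using $p_k\ge\sqrt k/(NW)$, we obtain
$$\operatorname{tr}\Sigma\le\frac1{N^2}\int_0^\infty\frac{dk}{\exp\big(a\sqrt k/(NW)\big)-1}=\frac{\pi^2W^2}{3a^2}.$$
Thus $(a+1)e(a)\le6W$.

(c) Given $|U_a|=u\ge1$, the sample mean has mean square error at most $(N-u)/(u(N-1))$. For $u=0$ the error is at most $1$. This proves the upper bound.

For the lower bound, take $h_i=(o_0+o_i)/\sqrt2$ with $o_0,\dots,o_N$ orthonormal. By symmetry, the best weights on a set $U$ of size $u$ are equal. Minimizing over their common value gives $D_h(U)^2=(N-u)(N+1)/(2N^2(u+1))$. ∎

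For independent nodes and $\Lambda\ge5$, Theorem 1 therefore reads
$$R^*=\Theta\Big(\tau+\Big(1+\max_k\frac{\sqrt k}{Np_k}\Big)\frac{\beta\Delta}{\varepsilon^2}\Big).$$
For example, $p_k=\sqrt k/N$ gives $W=1$. The term in $\Lambda$ is then of the same order as under full participation, although every node waits at least $\sqrt N$ rounds on average and the slowest waits $N$.

Uniform sets of size $b$ also satisfy (b), and give the familiar factor $1+\sqrt N/b$. We claim no priority for that special case.

**Proposition 2.** *Let $N=n^2$ with $n\ge4$ even. There are two laws with the same single and pair inclusion probabilities, one with $H\le6$ and the other with $H\ge\sqrt N/12$.*

*Proof.* Define $\delta$ and $q$ by
$$\frac\delta{1-\delta}=\frac1n-\frac2{n^2},\qquad q=4(1-\delta)\Big(\frac1n-\frac1{n^2}\Big).$$
Under the first law, $|B_1|=N$ with probability $\delta$, and $|B_1|=n$ otherwise. Under the second, $|B_1|=N/2$ with probability $q$, and $B_1$ is empty otherwise. In both, $B_1$ is uniform given its size.

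Both laws have $\mathbb E|B_1|=qN/2$ and $\mathbb E|B_1|^2=qN^2/4$. By symmetry, their single and pair inclusion probabilities agree.

The first active set can be coupled to contain a uniform $n$-subset. Monotonicity in (2) and Proposition 1(b) give $H\le6$.

For the second, apply (3) to the set of all nodes, with $a+1=\lceil1/(2q)\rceil$. It gives $H\ge1/(2\sqrt2q)\ge n/12$. ∎

Consequently, for $\Lambda\ge N$, any valid round bound that depends only on single and pair inclusion probabilities loses a factor $\Omega(\sqrt N)$ on the first law.

## 8. Conclusion

For a hub that meets an i.i.d. sequence of node sets with known law, smooth non-convex optimization in unrestricted dimension takes $\Theta(\tau+H\beta\Delta/\varepsilon^2)$ rounds when $\beta\Delta/\varepsilon^2\ge5$. In this setting, the question of how to implement control variates has an answer that is optimal up to a constant: apply debiased minimax averaging weights over dyadic windows, at forecasts of the iterates. The theorem does not cover convex rates, active sets that depend on each other over time, or general peer-to-peer gossip. Whether one vector per report suffices for the exact order also remains open.
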